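\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\stably}{\stackrel{\cF\text{-st}}{\longrightarrow}}
\DeclareMathOperator*{\Argsup}{Argsup}
\DeclareMathOperator*{\argsup}{arg\,sup}

\title{The threshold of oscillating Brownian motion: a short proof of
$n$-consistency and of the stable Poisson limit of the MLE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

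\begin{abstract}
Brutsche and Rohde showed that, under infill asymptotics, the maximum likelihood
estimator of the threshold of an oscillating Brownian motion converges stably at
rate $n$ to the maximizer of a drifted two-sided Poisson process run with the
local time. We give a short, self-contained proof of their theorem in full
generality. Relative to the speed measure, the transition density is Lipschitz
continuous in the threshold, so that the log-likelihood is exactly a multiple of
a counting process plus an absolutely continuous function. One Hellinger-type
inequality for a single transition then yields $n$-consistency over the whole
real line in one step. The stable Poisson limit of the counting process follows
from a product martingale and the continuity of Brownian martingales.
\end{abstract}

\section{Introduction}

Fix two distinct numbers $\alpha,\beta>0$, a starting point $x_0\in\R$ and a
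standard Brownian motion $W$. Oscillating Brownian motion with threshold
$\rho\in\R$ is the unique strong solution \citep{LeGall} of
\begin{equation}\label{eq:sde}
dX_t=\big(\alpha\one_{\{X_t<\rho\}}+\beta\one_{\{X_t\ge\rho\}}\big)\,dW_t,
\qquad X_0=x_0,\quad t\in[0,1].
\end{equation}
It is a Markov process. Its transition density $p_t^\rho(x,y)$, computed by
\citet{KW} and recalled in \eqref{eq:density}, jumps when $\rho$ passes $y$. We
regard $\alpha$ and $\beta$ as known and estimate the true threshold $\rho_0$
from $X_{k/n}$, $k=0,\dots,n$.

For a known threshold, high-frequency statistics of $X$ were studied by
\citet{LP} and \citet{Mazzonetto}. The limit theory of the maximum likelihood
estimator (MLE) of $\rho_0$ is due to \citet{BR}. Their proof splits the
likelihood ratio into nine regimes, localizes the MLE in three stages with the
help of slicing and chaining, and develops a stable limit theorem for
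semimartingales on discretized filtrations. That limit theorem has since been
generalized by \citet{Brutsche}. \citet{BHR} treat unknown $\alpha,\beta$ and
growing time horizons, taking the limit law of \citet{BR} as an input. We know of
no other proof of that law. The purpose of this article is to derive it by
elementary means.

The log-likelihood
\[
\mathcal L_n(\rho):=\sum_{k=1}^n\log p_{1/n}^\rho(X_{(k-1)/n},X_{k/n})
\]
is c\`adl\`ag in $\rho$. For a c\`adl\`ag function $f:\R\to\R$ put
\[
\Argsup f:=\big\{z\in\R:\ f(z)\vee f(z-)=\sup\nolimits_\R f\big\},
\]
and denote the element of this set by $\argsup f$ if there is exactly one. The
MLE $\hat\rho_n$ is any measurable selection from $\Argsup\mathcal L_n$, with
$\hat\rho_n:=0$ if this set is empty.

To describe the limit, let $N,N'$ be standard Poisson processes such that
$N,N',W$ are independent, and set
\begin{equation}\label{eq:ell}
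\ell(z):=bz+\lambda\Pi(z),\qquad
\Pi(z):=\begin{cases}N(z/\beta^2),&z\ge0,\\
-N'\big((-z/\alpha^2)-\big),&z<0,\end{cases}
\end{equation}
where
\[
b:=\frac1{\beta^2}-\frac1{\alpha^2},\qquad
\lambda:=\log\frac{\beta^2}{\alpha^2}.
\]
This is the process (1.6) of \citet{BR} with their constants (3.8) inserted. Let
$\cF$ be the completed $\sigma$-field generated by $(W_t)_{t\le1}$, let
$L_1^a(X)$ be the semimartingale local time of $X$ at level $a$ and time $1$, and
abbreviate $L:=L_1^{\rho_0}(X)$. All probabilities refer to $\rho=\rho_0$.

\begin{thm}[\citealp{BR}, Theorem 1.1]\label{thm:main}
Almost surely on $\{L>0\}$, the set $\Argsup_{z\in\R}\ell(zL)$ consists of
exactly one point, and
\[
n(\hat\rho_n-\rho_0)\one_{\{L>0\}}\ \stably\
\argsup_{z\in\R}\ell(zL)\,\one_{\{L>0\}}.
\]
\end{thm}

\paragraph{Statistical consequence.}
Because the convergence is stable, one may multiply by any consistent estimator
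$\hat L_n$ of $L$. Given $\{L>0\}$, the law of $n\hat L_n(\hat\rho_n-\rho_0)$
therefore tends to that of $\argsup\ell$, which depends only on $\alpha$ and
$\beta$. This is the basis of the confidence intervals of \citet{BR}.

\paragraph{Overview of the proof.}
Define the local log-likelihood ratio and a signed count of the observations
between $\rho_0$ and $\rho_0+z/n$ by
\[
\ell_n(z):=\mathcal L_n(\rho_0+z/n)-\mathcal L_n(\rho_0),\qquad
\Pi_n(z):=\sum_{k=1}^n\big(\one_{\{X_{k/n}\le\rho_0+z/n\}}
-\one_{\{X_{k/n}\le\rho_0\}}\big).
\]
The theorem is deduced from a global and a local statement. As $\ell_n(0)=0$,
the first one contains the $n$-consistency of the MLE.

\begin{prop}\label{prop:global}
We have
\[
\lim_{K\to\infty}\limsup_{n\to\infty}
\P\Big(\sup_{|z|\ge K}\ell_n(z)\ge0,\ L>0\Big)=0.
\]
\end{prop}

\begin{prop}\label{prop:local}
For all $K>0$ and $z_0,\dots,z_d\in\R$,
\begin{itemize}
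\item[\rm(i)] $\sup_{|z|\le K}|\ell_n(z)-bLz-\lambda\Pi_n(z)|\to0$ in probability;
\item[\rm(ii)] $\big(L,\Pi_n(z_0),\dots,\Pi_n(z_d)\big)\stably
\big(L,\Pi(z_0L),\dots,\Pi(z_dL)\big)$.
\end{itemize}
\end{prop}

Four observations make the proof short.
\begin{itemize}
\item The jump of $p_t^\rho$ comes entirely from the density of the speed
measure. Factoring this out gives the exact formula \eqref{eq:exact} for
$\ell_n$, in which no regimes have to be distinguished.
\item The same jump bounds the Hellinger distance between two transition laws
from below, whatever the distance between their thresholds. This gives an
exponential bound for the supremum of $\ell_n$ over an interval, and a union
bound proves Proposition~\ref{prop:global}. Neither chaining nor a preliminary
rate is needed.
\item The product martingale that computes the Laplace transform of $\Pi_n$ has
total variation bounded in $L^2$. It is therefore asymptotically orthogonal to
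every bounded Brownian martingale, and this is what makes the convergence stable.
\item Since $\Pi_n$ is monotone, finite-dimensional convergence suffices to
locate the maximizer. The Skorohod topology is not used.
\end{itemize}

The tools themselves are classical. Symmetric densities with respect to the
speed measure go back to \citet{IM}. Bounding likelihood ratios by Hellinger
affinities, and locating the MLE by comparing suprema over two half-lines, are
methods of \citet{IH}. They also obtain limits of the form ``linear plus
Poisson'' for independent observations from a density with jumps; see \citet{CH}
for conditional densities. Passing to the upper envelope of the densities over a
small parameter set is the device of \citet{Wald}, combined with the Hellinger
distance in \citet{WS}. Lemma~\ref{lem:lln} is a version of the local time
approximations of \citet{Jacod98}, \citet{LP} and \citet{Mazzonetto}, and its
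proof uses Jacod's semigroup argument. Exponential martingales are a standard
route to Poisson limits \citep[Chapter VIII]{JS}, and asymptotic orthogonality
underlies the stable limit theorem of \citet{Jacod97}. \citet{CS} use Laplace
functionals to obtain a related limit in threshold regression. What this article
adds is the combination of these tools for the present model, in particular
Lemma~\ref{lem:hellinger}.

No lemma of \citet{BR} is used. Besides the formula \eqref{eq:density} and
basic facts on weak convergence, we rely on two textbook results from
\citet[Sections V.3 and VI.1]{RY}. First, every martingale of the augmented
Brownian filtration has a continuous version. Second, the local time of the
continuous martingale $X$ is continuous in the level and satisfies, for all
measurable $f\ge0$,
\begin{equation}\label{eq:localtime}
\begin{gathered}
\int_0^1f(X_t)\,d\langle X\rangle_t=\int f(a)L_1^a(X)\,da,\\
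L_1^a(X)=|X_1-a|-|x_0-a|-\int_0^1\operatorname{sgn}(X_t-a)\,dX_t.
\end{gathered}
\end{equation}

Section~\ref{sec:thm} deduces the theorem from the two propositions.
Section~\ref{sec:lik} provides the formula for $\ell_n$ and a law of large
numbers. Propositions~\ref{prop:global} and~\ref{prop:local} are proved in
Sections~\ref{sec:global} and~\ref{sec:local}, respectively.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:thm}

\paragraph{Preliminaries on stable convergence.}
Let $(\cF_t)_{t\le1}$ be the augmented filtration of $W$, so that $\cF=\cF_1$.
We realize $(N,N')$ on the second factor of a product extension of
$(\Omega,\cF,\P)$ and keep the symbols $\P$ and $\E$ on this extension. By
definition, $Z_n\stably Z$ if $\E[Vf(Z_n)]\to\E[Vf(Z)]$ for all bounded
continuous $f$ and all bounded $\cF$-measurable $V$. Such a $V$ is a uniform
limit of simple functions. Hence stable convergence is equivalent to convergence
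in law under $\P(\,\cdot\mid A)$ for every $A\in\cF$ with $\P(A)>0$.

We also note the following property of a c\`adl\`ag function $f$ and a compact
interval $J$, obtained from a monotone maximizing sequence in $J$:
\begin{equation}\label{eq:attain}
\sup\nolimits_Jf=\sup\nolimits_\R f\quad\Longrightarrow\quad
J\cap\Argsup f\ne\emptyset.
\end{equation}

\begin{lemma}\label{lem:unique}
Almost surely, $\Argsup\ell$ consists of exactly one point $\zeta$.
\end{lemma}

\begin{proof}
Let $r=\beta^2/\alpha^2\ne1$. By the strong law of large numbers, $\ell(z)/|z|$
tends to $\beta^{-2}(1-r+\log r)<0$ as $z\to\infty$ and to
$\alpha^{-2}(1-r^{-1}+\log r^{-1})<0$ as $z\to-\infty$. So $\Argsup\ell$ is
non-empty by \eqref{eq:attain}. Between its jumps $\ell$ has slope $b\ne0$, and
thus $\Argsup\ell$ contains only jump points. Enumerate these as
$\dots<\tau_{-1}<0<\tau_1<\cdots$. Since
$\ell(\tau_i)\vee\ell(\tau_i-)\in b\tau_i+\lambda\Z$, a tie between two of them
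requires $\tau_i-\tau_j\in(\lambda/b)\Z$ for some $i\ne j$. This has probability
zero, because $\tau_i-\tau_j$ has a density. Being selected by countably many
comparisons, $\zeta$ is measurable.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
On $\{L>0\}$, the function $\ell^*(z):=\ell(zL)$ has the unique maximizer
$Z:=\zeta/L$. Let $A\in\cF$ with $A\subset\{L>0\}$ and $\P(A)>0$. We have to
show that $Z_n:=n(\hat\rho_n-\rho_0)$ converges in law to $Z$ under
$\Q:=\P(\,\cdot\mid A)$. For $a\in\R$ and $K>|a|$ put
\[
\Gamma(f):=\sup_{[-K,a]}f-\sup_{[a,K]}f.
\]

We first show that $\Gamma(\ell_n)\to\Gamma(\ell^*)$ in law under $\Q$. By
Proposition~\ref{prop:local}(i) we may replace $\ell_n$ by
$\ell_n^*(z):=bLz+\lambda\Pi_n(z)$. Define $\Gamma_\delta$ like $\Gamma$, but
with both suprema restricted to a finite grid of mesh at most $\delta$ that
contains $-K$, $a$ and $K$. If $f(z)-bLz$ is monotone in $z$, as it is for
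$f=\ell_n^*$ and $f=\ell^*$, then $|\Gamma(f)-\Gamma_\delta(f)|\le|b|L\delta$.
Moreover, $\Gamma_\delta(\ell_n^*)\to\Gamma_\delta(\ell^*)$ in law under $\Q$ by
Proposition~\ref{prop:local}(ii). Letting $\delta\downarrow0$ proves the claim.

On the event $G_{n,K}:=\{\sup_{|z|\ge K}\ell_n(z)<0\}$, the set $\Argsup\ell_n$
is non-empty by \eqref{eq:attain} and $\ell_n(0)=0$, so it contains $Z_n$. On
this event, therefore, $\Gamma(\ell_n)>0$ implies $Z_n\le a$, and
$\Gamma(\ell_n)<0$ implies $Z_n>a$. For the limit, \eqref{eq:attain} and the
uniqueness of $Z$ show that $-K<Z<a$ implies $\Gamma(\ell^*)>0$, and $a<Z<K$
implies $\Gamma(\ell^*)<0$. The portmanteau theorem now gives
\begin{align*}
\liminf_n\Q(Z_n\le a)&\ge\Q(-K<Z<a)-\limsup_n\Q(G_{n,K}^c),\\
\liminf_n\Q(Z_n>a)&\ge\Q(a<Z<K)-\limsup_n\Q(G_{n,K}^c).
\end{align*}
Let $K\to\infty$ and apply Proposition~\ref{prop:global}. It follows that
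$\Q(Z_n\le a)\to\Q(Z\le a)$ whenever $\Q(Z=a)=0$.
\end{proof}

\section{The log-likelihood function and its basic properties}\label{sec:lik}

Replacing $X$ by $X-\rho_0$, we assume from now on that $\rho_0=0$. The letters
$c$ and $C$ stand for positive constants which may change from line to line and,
unless stated otherwise, depend only on $\alpha$ and $\beta$.

Let $\sigma:=\alpha\one_{(-\infty,0]}+\beta\one_{(0,\infty)}$. We normalize the
speed measure as $m(dx):=\sigma(x)^{-2}dx$ and write $m(f):=\int f\,dm$. Let
$\varphi$ be the standard normal density and put
\[
u:=\frac{x}{\sigma(x)},\qquad v:=\frac{y}{\sigma(y)},\qquad
\gamma:=\frac{2\alpha\beta}{\alpha+\beta}.
\]
The transition density of \citet{KW}, in the version by which \citet{BR} define
the MLE, is
$p_t^\rho(x,y)=t^{-1/2}p\big((x-\rho)/\sqrt t,(y-\rho)/\sqrt t\big)$ with
\begin{equation}\label{eq:density}
p(x,y)=\begin{cases}
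\alpha^{-1}\big[\varphi(u-v)-\frac{\alpha-\beta}{\alpha+\beta}\varphi(u+v)\big],
&x<0,\ y\le0,\\[3pt]
\beta^{-1}\big[\varphi(u-v)+\frac{\alpha-\beta}{\alpha+\beta}\varphi(u+v)\big],
&x\ge0,\ y>0,\\[3pt]
\gamma\,\sigma(y)^{-2}\varphi(u-v),&\text{otherwise.}
\end{cases}
\end{equation}
Since $\varphi(u+v)=\varphi(u-v)e^{-2uv}$, the three cases combine to
\begin{equation}\label{eq:q}
p(x,y)=\frac{q(x,y)}{\sigma(y)^2},\qquad q(x,y):=\varphi(u-v)\,w,\qquad
w:=\sigma(y)+\big(\gamma-\sigma(y)\big)e^{-2(uv)^+}.
\end{equation}
Define the score $s:=-(\partial_x+\partial_y)\log q$ off the coordinate axes, and
$s:=0$ on them. For $h\in\R$ write $p^h(x,y):=p(x-h,y-h)$ and
$s^h(x,y):=s(x-h,y-h)$. Finally, for $F:\R^2\to\R$ let
\[
\mu(F):=\iint F(x,y)\,p(x,y)\,dy\,m(dx).
\]

\begin{lemma}\label{lem:q}
\begin{itemize}
\item[\rm(a)] We have $0<q(x,y)\le Ce^{-c(x-y)^2}$, the functions $\sqrt q$ and
$q$ are Lipschitz continuous on $\R^2$, and
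$\int q(x,y)\,m(dy)=\int q(x,y)\,m(dx)=1$.
\item[\rm(b)] For all $x,y,h,h'\in\R$,
$\ |s^h(x,y)|\sqrt{p^{h'}(x,y)}\le Ce^{-|x-h|-|y-h|}$.
\item[\rm(c)] $\mu(s^h)\to b$ as $h\to0$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) and (b). The factor $w$ lies between $\alpha$ and $\beta$. It equals
$\gamma$ if $xy\le0$, and $\sigma(x)=\sigma(y)$ if $xy>0$. Hence $q$ is
continuous and symmetric, and both integrals in (a) equal $1$ because
$p(x,\cdot)$ is a probability density. The Gaussian bound follows from
$c|x-y|\le|u-v|\le C|x-y|$.

Put $B:=(|u|+|v|)e^{-2(uv)^+}$. Off the axes, $|\nabla w|\le CB$. The derivative
$(\partial_x+\partial_y)(u-v)$ vanishes for $xy>0$. For $xy<0$ it is bounded, and
there $|u-v|=B$. Consequently,
\[
|s|\le CB\qquad\text{and}\qquad|\nabla\log q|\le C(|u-v|+B).
\]
The identity $(|u|+|v|)^2=(u-v)^2+4(uv)^+$ shows that
$Be^{-c(x-y)^2}\le Ce^{-|x|-|y|}$. This proves (b), because the bound
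$\sqrt{p^{h'}(x,y)}\le Ce^{-c(x-y)^2}$ is invariant under a common shift of $x$
and $y$. It also shows that $|\nabla\sqrt q|\le C$ off the axes. Thus $\sqrt q$
is Lipschitz and, as it is bounded, so is $q$.

(c) By (a), $|\nabla q|\le C\sqrt q\le Ce^{-c(x-y)^2}$. For $x\ne0$ we may
therefore differentiate $\int q(x,y)\,m(dy)=1$ under the integral sign, which
gives $\int\partial_xq(x,y)\,m(dy)=0$. Integrating over the two half-lines
separately, we obtain
\[
\int s(x,y)p(x,y)\,dy=-\int\partial_yq(x,y)\,m(dy)
=\Big(\frac1{\beta^2}-\frac1{\alpha^2}\Big)q(x,0).
\]
Hence $\mu(s)=b$ by (a). Finally,
$\mu(s^h)=\iint s(x,y)\,p^{-h}(x,y)\,\sigma(x+h)^{-2}\,dy\,dx$ tends to $\mu(s)$
by (b) and dominated convergence.
\end{proof}

The rescaled process $Y_t:=\sqrt nX_{t/n}$, $t\in[0,n]$, is Markov with respect
to $\cG_t:=\cF_{t/n}$. Its semigroup
\begin{equation}\label{eq:semigroup}
P_tf(x)=t^{-1/2}\int q\big(x/\sqrt t,\,y/\sqrt t\big)f(y)\,m(dy)
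\end{equation}
does not depend on $n$, and it leaves $m$ invariant by Lemma~\ref{lem:q}(a). Set
\[
S_n(F):=\frac1{\sqrt n}\sum_{k=1}^nF(Y_{k-1},Y_k).
\]
With $h=z/\sqrt n$ we have $\ell_n(z)=\sum_{k}\log(p^h/p)(Y_{k-1},Y_k)$, and by
\eqref{eq:q},
\[
\log p^h(x,y)=\lambda\one_{\{y\le h\}}-\log\beta^2+\log q(x-h,y-h).
\]
The last term is locally Lipschitz in $h$, with derivative $s^h(x,y)$ for
$h\notin\{x,y\}$. We arrive at the exact formula
\begin{equation}\label{eq:exact}
\ell_n(z)=\lambda\Pi_n(z)+\int_0^zS_n\big(s^{a/\sqrt n}\big)\,da,\qquad z\in\R.
\end{equation}

The local time enters the proof only through the next lemma.

\begin{lemma}\label{lem:lln}
For $\kappa>0$, let $\cC_\kappa$ be the class of measurable $F:\R^2\to\R$ such
that $\int F(x,y)^2p(x,y)\,dy\le\kappa e^{-2|x|}$ for all $x$. Then
\[
\sup_{F\in\cC_\kappa}\E\big|S_n(F)-\mu(F)L\big|\longrightarrow0.
\]
\end{lemma}

\begin{proof}
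Here constants may also depend on $\kappa$. By the Cauchy--Schwarz inequality,
$|\mu(F)|\le C$ on $\cC_\kappa$. Let $\chi:=\beta^2\one_{(0,1]}$, so that
$m(\chi)=1$. By \eqref{eq:localtime} and the continuity of local time,
\[
\Lambda_n:=\frac1{\sqrt n}\int_0^n\chi(Y_t)\,dt
=\int_0^1L_1^{a/\sqrt n}(X)\,da\longrightarrow L
\]
almost surely. The convergence also holds in $L^1$, because the second formula in
\eqref{eq:localtime} gives $\sup_a\E[L_1^a(X)^2]\le C$. It thus suffices to bound
\[
S_n(F)-\mu(F)\Lambda_n=\frac1{\sqrt n}\sum_{k=1}^nD_k,\qquad
D_k:=F(Y_{k-1},Y_k)-\mu(F)\int_{k-1}^k\chi(Y_t)\,dt.
\]
We have $\E[D_k\mid\cG_{k-1}]=f(Y_{k-1})$, where
\[
f(x):=\int F(x,y)p(x,y)\,dy-\mu(F)\int_0^1P_t\chi(x)\,dt,
\]
and $m(f)=0$ by the invariance of $m$. From
$\chi(y)\le Ce^{-2|x|}e^{2|x-y|}$ and the Gaussian bound on $q$ we get
$P_t\chi(x)\le Ce^{-2|x|}$ for $t\le1$. Therefore $|f(x)|\le Ce^{-|x|}$ and
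$\E[D_k^2\mid\cG_{k-1}]\le Ce^{-2|Y_{k-1}|}$.

By \eqref{eq:semigroup}, the density of $Y_t$ is at most $Ct^{-1/2}$, whatever
the starting point. Hence
\[
\E|D_j|+\E[D_j^2]\le C\,\E e^{-|Y_{j-1}|}\le Cj^{-1/2}.
\]
Since $m(f)=0$, we may subtract $q(x/\sqrt t,0)$ from the kernel in
\eqref{eq:semigroup}, and the Lipschitz continuity of $q$ yields
$\|P_tf\|_\infty\le C/t$. Together with $\|f\|_\infty\le C$, this gives for $j<k$
\[
|\E[D_jD_k]|=\big|\E[D_j\,P_{k-1-j}f(Y_j)]\big|\le\frac{C}{\sqrt j\,(k-j)}.
\]
Summing, we find
$\E[(S_n(F)-\mu(F)\Lambda_n)^2]\le Cn^{-1/2}\log(2n)$ for all $F\in\cC_\kappa$.
\end{proof}

\section{Proof of Proposition~\ref{prop:global}}\label{sec:global}

\subsection{An inequality for one transition}

In the following bound, the negative term comes from the Hellinger distance
between $p^a$ and $p$. The integral is the cost of taking the supremum.

\begin{lemma}\label{lem:hellinger}
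There are constants $c_1,C_1>0$ such that for every closed interval
$I\subset\R$, bounded or not, every $a\in I$ and every $x\in\R$,
\[
\int\sup_{h\in I}\sqrt{p^h(x,y)\,p(x,y)}\,dy
\le1-c_1(|a|\wedge1)\one_{[-1,1]}(x)+C_1\int_Ie^{-|x-h|}\,dh.
\]
\end{lemma}

\begin{proof}
The function $h\mapsto\sqrt{p^h(x,y)}$ is right-continuous, so the supremum is
measurable. It has a single jump, at $h=y$, of size
$|\alpha^{-1}-\beta^{-1}|\sqrt{q(x-y,0)}\le Ce^{-|x-y|}$. On either side of the
jump it is Lipschitz, with derivative $\frac12s^h\sqrt{p^h}$ almost everywhere.
By Lemma~\ref{lem:q}(b),
\[
\sup_{h\in I}\sqrt{p^h(x,y)}\le\sqrt{p^a(x,y)}+Ce^{-|x-y|}\one_I(y)
+C\int_Ie^{-|x-h|-|y-h|}\,dh.
\]
Multiply by the bounded function $\sqrt{p(x,y)}$ and integrate over $y$. The last
two terms contribute at most $C_1\int_Ie^{-|x-h|}dh$. The first one contributes
\[
1-\frac12\int D(y)^2\,dy,\qquad D(y):=\sqrt{p^a(x,y)}-\sqrt{p(x,y)}.
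\]

It remains to bound $\int D^2$ from below for $|x|\le1$. On $(-|a|,|a|)$ the
function $\sqrt{p^a(x,\cdot)}$ has no jump, whereas $\sqrt{p(x,\cdot)}$ jumps at
$0$ by $|\alpha^{-1}-\beta^{-1}|\sqrt{q(x,0)}\ge c$. As $\sqrt q$ is Lipschitz,
it follows that $|D(y)-D(-y)|\ge c-Cy$ for $0<y<|a|$. Hence, for a suitable
$c_1>0$,
\[
\int D(y)^2\,dy\ge\frac12\int_0^{|a|}\big((c-Cy)^+\big)^2\,dy
\ge2c_1(|a|\wedge1).\qedhere
\]
\end{proof}

\subsection{The MLE lies in a $1/n$-neighborhood of $\rho_0$}

Define
\[
U_n:=\frac1{\sqrt n}\sum_{k=1}^n\one_{[-1,1]}(Y_{k-1}),\qquad
T_n(z):=\frac1{\sqrt n}\sum_{k=1}^ne^{-|Y_{k-1}-z/\sqrt n|}.
\]
Let $J$ be a closed interval and $a\in J$. Apply Lemma~\ref{lem:hellinger} to
$I=J/\sqrt n$ and the point $a/\sqrt n$, and write its right-hand side as
$1+\psi(x)$. Because $1+\psi\le e^\psi$, each of the variables
\[
e^{-\psi(Y_{k-1})}\sup_{h\in I}\sqrt{(p^h/p)(Y_{k-1},Y_k)},\qquad k=1,\dots,n,
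\]
has $\cG_{k-1}$-conditional expectation at most $1$. Their product thus has
expectation at most $1$. It dominates $\exp(\frac12\sup_J\ell_n-\Psi_n(J,a))$,
where
\[
\Psi_n(J,a):=\sum_{k=1}^n\psi(Y_{k-1})
=-c_1(|a|\wedge\sqrt n)\,U_n+C_1\int_JT_n(z)\,dz.
\]
By Markov's inequality,
\begin{equation}\label{eq:exp}
\P\Big(\sup_J\ell_n\ge0,\ \Psi_n(J,a)\le-r\Big)\le e^{-r},\qquad r>0.
\end{equation}

By Lemma~\ref{lem:lln}, both $U_n$ and $T_n(0)$ converge in probability to
$(\alpha^{-2}+\beta^{-2})L$. The events
\[
E_{n,\epsilon}:=\Big\{U_n\ge\epsilon,\ T_n(0)\le1/\epsilon,\
\sup_{t\le1}|X_t|\le1/\epsilon\Big\},\qquad0<\epsilon<1,
\]
therefore satisfy
\begin{equation}\label{eq:good}
\lim_{\epsilon\downarrow0}\limsup_{n\to\infty}
\P\big(\{L>0\}\setminus E_{n,\epsilon}\big)=0.
\end{equation}
We have $T_n(z)\le\sqrt n$ for all $z$, and $T_n(z)\le eT_n(0)$ for
$|z|\le\sqrt n$. So on $E_{n,\epsilon}$,
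\begin{equation}\label{eq:T}
T_n(z)\le\frac3\epsilon\,(|z|\wedge\sqrt n)\qquad\text{for }|z|\ge1.
\end{equation}

Fix $\epsilon$ and set $\eta:=c_1\epsilon/2$ and
$\delta:=1\wedge(\eta\epsilon/(3C_1))$. For $K\ge2$, cover $[K,\infty)$ by the
finitely many intervals
\[
J_j:=[(j-1)\delta,\,j\delta]\subset[1,\infty),\quad K/\delta\le j\le n^2,
\qquad\text{and}\qquad J_\infty:=[n^2\delta,\infty).
\]
On $E_{n,\epsilon}$, the bound \eqref{eq:T} gives
\[
\Psi_n(J_j,j\delta)\le\Big(-2\eta+\frac{3C_1\delta}{\epsilon}\Big)
(j\delta\wedge\sqrt n)\le-\eta\,(j\delta\wedge\sqrt n).
\]
On the same event $Y_k\le\sqrt n/\epsilon$ for all $k$, so that for large $n$
\[
\Psi_n(J_\infty,n^2\delta)\le-2\eta\sqrt n
+C_1n\exp\big(\sqrt n/\epsilon-\delta n^{3/2}\big)\le-\eta\sqrt n.
\]
The same estimates hold for the reflected intervals, which cover $(-\infty,-K]$.
Summing \eqref{eq:exp} over all these intervals, we obtain for large $n$
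\[
\P\Big(\Big\{\sup_{|z|\ge K}\ell_n(z)\ge0\Big\}\cap E_{n,\epsilon}\Big)
\le2\sum_{j\ge K/\delta}e^{-\eta\delta j}+2(n^2+1)e^{-\eta\sqrt n}.
\]
Let $n\to\infty$, then $K\to\infty$, and finally $\epsilon\downarrow0$. In view
of \eqref{eq:good}, this proves Proposition~\ref{prop:global}.\qed

\section{Proof of Proposition~\ref{prop:local}}\label{sec:local}

\subsection{The linear term}

By Lemma~\ref{lem:q}(b), the functions $s^h$ with $|h|\le1$ belong to a common
class $\cC_\kappa$. Formula \eqref{eq:exact}, Lemma~\ref{lem:lln} and
Lemma~\ref{lem:q}(c) give
\[
\E\sup_{|z|\le K}\big|\ell_n(z)-bLz-\lambda\Pi_n(z)\big|
\le2K\sup_{|h|\le K/\sqrt n}\E\big|S_n(s^h)-bL\big|\longrightarrow0,
\]
which is (i).

\subsection{The Poisson term}

We may assume that $z_0<\dots<z_d$ and that $0$ is one of these points. It is
then enough to prove (ii) for the increments
\[
\Pi_n(z_i)-\Pi_n(z_{i-1})=\#\{1\le k\le n:\ \sqrt nY_k\in(z_{i-1},z_i]\}.
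\]
Given $\cF$, the corresponding increments of $\Pi(\,\cdot\,L)$ are independent
Poisson variables with means $L\,m((z_{i-1},z_i])$. For $t_1,\dots,t_d\ge0$ put
\[
g:=\sum_{i=1}^d(1-e^{-t_i})\one_{(z_{i-1},z_i]},\qquad
\xi_k:=g(\sqrt nY_k)\in[0,1].
\]
We show that for every bounded $\cF$-measurable $V$,
\begin{equation}\label{eq:laplace}
\E\Big[V\prod_{k=1}^n(1-\xi_k)\Big]\longrightarrow\E\big[Ve^{-m(g)L}\big].
\end{equation}
For $V=\one_Ae^{-t_0L}$ with $t_0\ge0$, this is the convergence of the joint
Laplace transform of $L$ and the increments under $\P(\,\cdot\mid A)$. So (ii)
follows from \eqref{eq:laplace} and the continuity theorem for Laplace
transforms. The factors multiplying $V$ in \eqref{eq:laplace} lie in $[0,1]$, and
$L$ is finite. We may therefore assume that $V$ vanishes outside $\{m(g)L<R\}$
for some $R>0$.

\medskip\noindent\textbf{The compensator.}
The substitution $z=\sqrt ny$ gives
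\[
\bar\xi_k:=\E[\xi_k\mid\cG_{k-1}]=\frac{F_n(Y_{k-1})}{\sqrt n},\qquad
F_n(x):=\int g(z)\,q(x,z/\sqrt n)\,m(dz).
\]
By Lemma~\ref{lem:q}(a), $m(F_n)=m(g)$ and $0\le F_n(x)\le C_ge^{-|x|}$, with
$C_g$ independent of $n$. Hence $\max_k\bar\xi_k\le C_g/\sqrt n$, and
Lemma~\ref{lem:lln} yields
\begin{equation}\label{eq:comp}
\sum_{k=1}^n\bar\xi_k\longrightarrow m(g)L\qquad\text{and so}\qquad
\prod_{k=1}^n(1-\bar\xi_k)\longrightarrow e^{-m(g)L}
\end{equation}
in probability. From now on, $n$ is so large that $C_g/\sqrt n\le1/2$.

\medskip\noindent\textbf{A martingale of bounded variation.}
Let $\tau$ be the largest $k\in\{0,\dots,n\}$ with
$\bar\xi_1+\dots+\bar\xi_k\le R$. Then $\{\tau\ge k\}\in\cG_{k-1}$, and
\[
M_k:=\prod_{j=1}^{k\wedge\tau}\frac{1-\xi_j}{1-\bar\xi_j},\qquad k=0,\dots,n,
\]
is a $(\cG_k)$-martingale with $M_0=1$ and $0\le M_k\le e^{2R}$. Its total
variation satisfies
\[
\sum_{k=1}^n|M_k-M_{k-1}|
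=\sum_{k\le\tau}M_{k-1}\frac{|\xi_k-\bar\xi_k|}{1-\bar\xi_k}
\le2e^{2R}\Big(2R+\sum_{k\le\tau}(\xi_k-\bar\xi_k)\Big).
\]
The last sum consists of martingale differences. As $\xi_k^2\le\xi_k$, its second
moment is at most $\E\sum_{k\le\tau}\bar\xi_k\le R$. Thus the total variation of
$M$ is bounded in $L^2$, uniformly in $n$.

\medskip\noindent\textbf{Finalizing the proof of \eqref{eq:laplace}.}
Let $(H_t)_{t\le1}$ be a continuous version of the bounded Brownian martingale
$\E[Ve^{-m(g)L}\mid\cF_t]$. It does not depend on $n$, and $H_1=Ve^{-m(g)L}$
because $\cF=\cF_1$. By the orthogonality of martingale increments and the
Cauchy--Schwarz inequality,
\begin{align*}
\big|\E[H_1M_n]-\E[H_1]\big|
&=\Big|\E\sum_{k=1}^n(H_{k/n}-H_{(k-1)/n})(M_k-M_{k-1})\Big|\\
&\le\Big\|\max_{k\le n}|H_{k/n}-H_{(k-1)/n}|\Big\|_{L^2}\,
\Big\|\sum_{k=1}^n|M_k-M_{k-1}|\Big\|_{L^2}.
\end{align*}
The first factor tends to zero by continuity and dominated convergence. Hence
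$\E[H_1M_n]\to\E[Ve^{-m(g)L}]$.

By \eqref{eq:comp}, $\P(V\ne0,\ \tau<n)\to0$, and on $\{\tau=n\}$ we have
\[
V\prod_{k=1}^n(1-\xi_k)-H_1M_n
=VM_n\Big(\prod_{k=1}^n(1-\bar\xi_k)-e^{-m(g)L}\Big).
\]
Using \eqref{eq:comp} once more, we see that the left-hand side tends to zero in
probability. It is bounded uniformly in $n$, so its expectation tends to zero as
well. This proves \eqref{eq:laplace} and completes the proof of
Proposition~\ref{prop:local}.\qed

\end{document}
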